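# Learning the Shortest Reasons: Finding Near-Minimum Explanations via Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to explain a prediction is to name a few features that suffice to force it. An inclusion-minimal set of this kind is easy to find with black-box queries, but a *smallest* one can take exponentially many. We show that the cost is governed by the number $m$ of minimal sets, or *minterms*. For any monotone function of $n$ variables whose shortest minterm has size $k$, we find all shortest minterms with $\tilde O(km)$ membership queries in polynomial time, although learning the function can take $2^{\Omega(m)}$ queries.

More generally, we determine the cost of listing every minterm of size at most $k+\Delta$. With $\ell=\Delta+2$, it is $(m/\ell)^{\ell/2}$ for $m\ge\ell$ and $(\ell/m)^m$ for $m\le\ell$, up to a factor $2^{O(\min(m,\ell))}\mathrm{poly}(k,\Delta,\log mn)$. In particular, a hypergraph of rank $r$ whose edge sizes differ by at most a constant $\Delta$ can be learned with $\tilde O(r\,m^{1+\Delta/2})$ queries. This removes the factor exponential in $r$ that has separated the upper and lower bounds for almost uniform hypergraphs since Angluin and Chen (2006).

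## 1 Introduction

An explanation is useful only if it is short enough to read. How many queries to a model does it take to find the shortest ones?

Suppose a model rejects a loan application. Call a set of features *sufficient* if their values force the rejection whatever the other features are [11, 8]. The minimal sufficient sets might be {income, debt, age}, {debt, rent, tenure} and {tenure, default}. Deleting features one at a time leads to one of the three, but does not reveal whether a shorter one exists. To look for another, we must query a set that omits a feature from every explanation already found. With $m$ disjoint explanations of size $k$, there are $k^m$ maximal sets of this kind.

If we want all explanations, trying all these sets is unavoidable. We show that far fewer queries suffice for the explanations that are nearly as short as the best one.

**Defining the Problem.** Let $g:2^{[n]}\to\{0,1\}$ be monotone and nonconstant. A *membership query* returns $g(S)$. A set is *positive* if $g(S)=1$, and a *minterm* is an inclusion-minimal positive set. Let $m$ be the number of minterms and $k$ their smallest size. Neither is known to the learner. Given an integer *slack* $\Delta\ge0$, the task is to output every minterm of size at most $k+\Delta$.

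### 1.1 Related Works and Applications

**Learning Hidden Hypergraphs.** Minterms are the terms of a monotone DNF, or the edges of a hypergraph examined by edge-detecting queries. Learning all of them takes exponentially many queries in general [2]. Angluin and Chen [3] studied *almost uniform* hypergraphs, whose edge sizes lie in $[r-\Delta,r]$. They proved the lower and upper bounds
$$\Omega\Big(\big(\tfrac{m}{1+\Delta/2}\big)^{1+\Delta/2}\Big)\qquad\text{and}\qquad 2^{O((1+\Delta/2)r)}\,m^{1+\Delta/2}\,\mathrm{polylog}(n).$$
Even for $\Delta=1$, these leave open whether polynomially many queries suffice.

Abasi, Bshouty and Mazzawi [1] treat general rank $r$, at a cost exponential in $\min(m,r)$. Meeks [10] lists minterms of a common size $r$ with $e^{r+o(r)}m\log^2n$ queries. Balkanski, Hanguir and Wang [4] ask which families can be learned without an exponential dependence on edge size. They give polynomial algorithms for hypermatchings, and for hypergraphs of bounded degree and bounded size ratio. We need no degree bound.

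**Certification.** Blanc, Koch, Lange and Tan [5] and Gupta and Manoj [6] efficiently find a certificate of a monotone function whose size is at most the worst-case certificate complexity $C$. The shortest certificate may be much smaller, and finding it can take $\Omega\big(\binom nC\big)$ queries [6]. Our results show that such hardness requires many minimal certificates.

**Explainability.** For any classifier and input, sufficiency is a monotone property of feature sets. A query is one call to a verifier, or one evaluation if the classifier is monotone. Minimum-size explanations are usually computed through a sequence of minimum hitting set problems [8]. Our algorithm solves no hitting set problem and makes a number of verifier calls nearly linear in $m$.

### 1.2 Main Contributions

- We list all minterms within $\Delta$ of the minimum size, for every monotone function. Apart from logarithms, the query bound is linear in $k$, and it does not depend on the sizes of the long minterms (Theorem 6).
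- We show that the dependence on $m$ and $\Delta$ is optimal up to the base of the exponential and polynomial factors in $\Delta$ (Theorem 7). This settles the complexity of almost uniform hypergraphs to the same precision (Corollary 8).
- For arbitrary positive feature costs, we find all minimum-cost minterms in time polynomial in the input size and $m$ (Theorem 9).

**Notation.** We write $S+v$ and $S-v$ for adding and removing an element. A set is *$F$-free* if it contains no member of the family $F$. The largest size of a member of $F$ is $R(F)$. We assume $n\ge2$, and $\tilde O$ hides powers of $\log(mn)$. A biased coin toss takes unit time.

## 2 Understanding the Parameters: Sparsity and Slack

Throughout, let $\ell=\Delta+2$. For an integer $s\ge1$, define
$$\mu(s)=\min(s,\ell),\qquad B(s)=\begin{cases}(s/\ell)^{\ell/2},& s\ge\ell,\\ (\ell/s)^{s},& s\le\ell,\end{cases}\qquad \Phi(s)=\mu(s)\,8^{\mu(s)}B(s).$$
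Our lower bound is about $B(m)$ and our upper bound is about $\Phi(m)$. We will use that
$$\beta(s):=\frac{\Phi(s)}s=\begin{cases}8^\ell(s/\ell)^{\Delta/2},& s\ge\ell,\\ (8\ell/s)^s,& s\le\ell\end{cases}\tag{1}$$
is nondecreasing and at least $1$.

An example from [3] explains the exponent. Take $\ell$ groups of $q$ variables, and let every pair within a group be a minterm, so that $m\approx\ell q^2/2$. Now hide one more minterm, consisting of one variable from each group. Its size exceeds the minimum by $\Delta$, and only one query can reveal it. There are $q^\ell\approx(2m/\ell)^{\ell/2}$ possibilities.

We prove that long, overlapping minterms cannot make this example much harder.

## 3 Algorithm Overview

The algorithm repeatedly draws a random set that avoids everything found so far, and searches inside it. In this section we fix a size cap $K$, which is later found by doubling.

### 3.1 Extracting Stubs

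Reading a long minterm in full is wasteful, since a part of it is enough to avoid it later. A *stub* is either a minterm of size at most $K$ or a $(K+1)$-element subset of a minterm. No stub properly contains another. The following is the usual binary search for a minterm (see [3, 6]), stopped early.

**Lemma 1.** *Given a positive set $I$, a procedure Extract$(I)$ returns a stub $S$ that lies in a minterm contained in $I$. It uses $O(|S|\log n)$ queries.*

### 3.2 Nested Search to Resolve Collisions

Fix a collection of minterms of size at most $K$, called *targets*. Suppose a sampler Cover$(I,F)$ takes a nonempty family $F$ of stubs inside $I$, makes no queries, and returns an $F$-free set $J\subseteq I$ with
$$\Pr[e\subseteq J]\ \ge\ \frac1{R(F)\,\Phi(|F|)}\qquad\text{for every target } e\subseteq I \text{ with } e\notin F.\tag{2}$$
This is a randomized form of the independent covering families of [3]. We construct it in Section 4.

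A draw that contains $e$ may also contain other unknown minterms, and Extract may return one of those. Starting over after each such collision would cost an extra factor of $m$ and give the wrong exponent. We instead search $J$ recursively. We interrupt that search only when the number of stubs has doubled or the caller's budget $b$ is reached.

```
Algorithm 1: Search(I, b)             global parameters K and Λ ≥ 1

 1  if g(I) = 0, return ∅
 2  F ← {Extract(I)}
 3  while |F| < b:                    each iteration is a phase
 4      M ← min(2|F|, b);  c ← 0
 5      while |F| < M and c < Λ:
 6          J ← Cover(I, F)
 7          c ← c + 1/(R(F) Φ(|F|))
 8          F ← F ∪ Search(J, M − |F|)
 9      if |F| < M, return F
10  return F
```

**Lemma 2.** *Assume (2), and let $R$ bound the size of every stub.*

1. *Search$([n],b)$ returns $u\le\min(b,m)$ stubs and makes $O\big(\Lambda R\,\Phi(u)\log(2u)+uR\log n\big)$ queries.*
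2. *With probability at least $1-b^3\exp(-\Lambda)$, either $u=b$ or every target is returned.*

## 4 Covering an Unknown Minterm

Let $F$ be a family of $s\ge1$ nonempty subsets of a ground set $V$, none containing another. Call $e\subseteq V$ a *candidate* if it is $F$-free and $|e|\le|f|+\Delta$ for every $f\in F$. We need a random $F$-free set that has a good chance of containing any given candidate.

We use two samplers. Both begin by choosing $f\in F$ uniformly and then $v\in f$ uniformly, so each pair $(f,v)$ has probability at least $1/(sR(F))$. Both then extend the seed $f-v$. Seeding queries with parts of known edges goes back to [3]. We avoid a factor exponential in the edge size because seeds of the form $f-v$ turn out to suffice.

**Sampler A: Random Growth.** Start from $f-v$ and add the elements of $V\setminus f$ in random order. Stop just before the set would first contain a member of $F$, or when the elements run out. Call the result $A_{f,v}$.

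To allow for costs, we generate the order from positive weights $w_y$. Each $y\in V$ receives an independent label $x_y\in[0,1]$ with $\Pr[x_y\le t]=t^{w_y}$, and elements are taken by increasing label. Unit weights give a uniform order. Write $V_t=\{y:x_y\le t\}$ and $w(S)=\sum_{y\in S}w_y$.

**Lemma 3 (Exchange).** *Let $e$ be $F$-free with $w(e)\le w(f)+\Delta$ for all $f\in F$. Let $\tau$ be the first time $t$ at which $e\cup V_t$ is not $F$-free. Then*
$$\sum_{f\in F}\sum_{v\in f}\Pr[e\subseteq A_{f,v}]\ \ge\ \mathbb E[\tau^\Delta].$$
*For unit weights and every $p\in(0,1)$, the right side is at least $p^\Delta\prod_{f\in F}\big(1-p^{|f\setminus e|}\big)$.*

The proof is a random chain argument in the tradition of [9]. A chain grown from the unknown set $e$ must eventually contain some known $f$. We compare it with a chain grown from $f$, and the probabilities differ only through $|e|-|f|$.

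**Sampler B: Short Completions.** Lemma 3 is too weak when many members satisfy $|f\setminus e|=1$. In that case, however, the seed $f-v$ has a good chance of lying inside $e$, and then at most $\Delta+1$ elements of $e$ remain to be found. For $s>\ell$, set
$$p=\tfrac12\sqrt{\ell/s},\qquad D=\sqrt{s/\ell},\qquad L=\sqrt{s\ell}.\tag{3}$$
Initially the elements of $f-v$ are *kept* and all others are *undecided*. A member of $F$ is *live* if none of its elements has been discarded.

1. While some undecided element lies in at least $D$ live members, take the first such element. Keep it with probability $p$ and discard it otherwise.
2. Call the remaining undecided elements *light*. Independently keep each with probability $p$ and discard it otherwise.
3. For all members of $F$ contained in the kept set, remove their light elements. Return the result if it is $F$-free, and $\emptyset$ otherwise.

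The split by frequency and the cleanup in step 3 follow [1]. Deciding frequent elements one at a time, with updated frequencies, limits the number of discards in step 1. This gives the correct dependence on $\ell$.

**Lemma 4.** *If $e$ is a candidate and $f\setminus e=\{v\}$, then Sampler B started from $f-v$ returns a superset of $e$ with probability at least $p^{\Delta+1}4^{-\ell}$.*

Cover$(V,F)$ uses unit weights. It runs Sampler A if $s\le\ell$. Otherwise it runs A or B, each with probability $1/2$.

**Lemma 5 (Covering).** *The output of Cover is $F$-free and contains any given candidate with probability at least $1/(R(F)\Phi(s))$.*

## 5 Results

We now combine the components. All proofs are in Appendix A, and $0<\delta\le1/3$.

**Theorem 6 (Listing Near-Minimum Minterms).** *Given $\Delta$, $\delta$ and membership queries to a nonconstant monotone function $g$, a randomized algorithm has the following guarantee. With probability at least $1-\delta$, it outputs exactly the minterms of size at most $k+\Delta$ and makes*
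$$O\Big((k+\Delta)\Big[\Phi(m)\log(2m)\log\frac{(k+\Delta)m}{\delta}+m\log n\Big]\Big)$$
*queries. It spends $\mathrm{poly}(n,m,\Delta)$ time per query.*

For $\Delta=0$ we have $\Phi(m)\le64m$, so all shortest explanations are found with $\tilde O(km)$ queries. The next theorem adapts the hard instances of [3] and [1] to all values of the parameters.

**Theorem 7 (Lower Bound).** *Let $k,m\ge2$ and $n\ge k+2m+\ell$. Consider the monotone functions whose minterm sizes lie in $[k,k+\Delta]$, with minimum $k$. Suppose an algorithm is correct with probability at least $2/3$ on each of them. Suppose also that on each one with at most $m$ minterms, with probability at least $2/3$ it is correct within $Q$ queries. Then*
$$Q\ \ge\ \tfrac13\max\big(2^{\mu(m)},\,B(m)/\ell\big).$$

For constant $\delta$, the ratio of the two bounds is at most $8^{\mu(m)}\mathrm{poly}(k,\Delta,\log mn)$. Since the lower bound is at least $2^{\mu(m)}/3$, our algorithm is polynomial in every parameter regime of Theorem 7 in which any algorithm is.

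**Corollary 8 (Almost Uniform Hypergraphs).** *Let $\Delta<r$. A hypergraph with $m\ge1$ edges, none containing another and all with sizes in $[r-\Delta,r]$, can be learned with probability $2/3$ from $\tilde O(r\,\Phi(m))$ edge-detecting queries. For $m\ge\Delta+2$, this is*
$$\tilde O\Big(r\,(\Delta+2)\Big(\frac{64\,m}{\Delta+2}\Big)^{1+\Delta/2}\Big).$$

This follows from Theorem 6, because every edge has size at most $k+\Delta\le2r$.

**Theorem 9 (Minimum-Cost Explanations).** *Let $w$ be given positive weights, and let $r$ be the unknown largest size of a minterm. With probability at least $1-\delta$, all minterms of minimum weight can be found in polynomial time with $O\big(mr\,[\log n+\log(2m)\log(m/\delta)]\big)$ queries.*

## 6 Conclusion

The shortest minterms of a monotone function can be found at a cost nearly linear in the number of minterms, even when the function is hard to learn. For large $m$, each unit of slack multiplies the cost by about $\sqrt m$, and this is necessary. The length of the minterms contributes only a linear factor.

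**Limitations.** The parameter $m$ counts all minterms, including long ones. The algorithm is sequential, whereas those of [3] use few rounds. We also assume that queries are answered without noise.

**Future Work.** The exact base of the exponential remains open. So does the question of whether the factor $k$ must multiply $m^{1+\Delta/2}$ when $\Delta\ge1$. A deterministic polynomial-time algorithm for Theorem 9 would also be of interest.

## Appendix A: Missing Proofs

We use two standard facts. First, $1-z\ge4^{-z}$ for $z\in[0,1/2]$. Second, Harris's inequality [7] states that under a product measure on $\{0,1\}^V$, an intersection of decreasing events has probability at least the product of their probabilities.

### A.1 Proof of Lemma 1

Start with $S=\emptyset$ and with $P$ an ordered list of $I$. We keep $S\cup P$ positive. While $S$ is negative, find by binary search the shortest prefix $P'$ of $P$ for which $S\cup P'$ is positive. Move its last element $y$ into $S$ and replace $P$ by $P'-y$.

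If run to the end, this produces a positive set $S^*\subseteq I$. For each $y\in S^*$, the set $S^*-y$ lies inside the negative set $S\cup(P'-y)$ from just before $y$ was added. So $S^*$ is a minterm. Extract stops as soon as $S$ is positive or $|S|=K+1$. Each added element costs $O(\log n)$ queries. ∎

### A.2 Proof of Lemma 2

Every call terminates, since it makes finitely many draws and recurses on proper subsets.

**Number of stubs.** Associate each extracted stub with the minterm $S^*$ from A.1. The set $J$ in line 8 is $F$-free, so it contains neither a stub of $F$ nor a minterm associated with one. By induction, the union in line 8 is disjoint, and the stubs returned by a call have distinct associated minterms. The budgets keep $|F|\le b$. Hence $u\le\min(b,m)$, and Extract runs exactly $u$ times in total.

**Number of queries.** Consider a call that returns $u'\ge1$ stubs. Its phases start with $|F|=1,2,4,\dots$. In a phase that starts with $|F|=2^i$, every draw has $\Phi(|F|)\le2^{i+1}\beta(u)$, by (1). The number of draws in the phase is therefore at most
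$$\Lambda R\,2^{i+1}\beta(u)+1\le2^{i+2}\Lambda R\,\beta(u).$$
Summing over $2^i\le u'$, the call itself makes at most $8\Lambda R\,u'\beta(u)$ draws.

A child call has budget $M-|F|\le|F|$, so it returns at most half as many stubs as its parent finally does. Calls on positive sets thus occupy at most $\log_2(2u)$ levels of the recursion. On each level the returned families are disjoint, so their sizes sum to at most $u$. There are at most $8\Lambda R\,\Phi(u)\log_2(2u)$ draws in total. Each costs one query in line 1. Adding the cost of Extract proves part 1.

**Correctness.** Fix a target $e$. Call a phase *bad for $e$* if all of the following hold:

- $e\subseteq I$ and $e\notin F$ when the phase starts;
- none of its draws contains $e$;
- it ends with $c\ge\Lambda$.

Condition on the history up to the start of a phase that satisfies the first condition. Until a draw contains $e$, the target stays outside $F$. By (2), a draw that adds $z$ to $c$ then misses $e$ with conditional probability at most $1-z\le\exp(-z)$. Thus
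$$\exp(c)\cdot\mathbf 1[\text{no draw of this phase has contained }e]$$
is a nonnegative supermartingale that starts at $1$. The phase is bad with probability at most $\exp(-\Lambda)$. There are at most $b$ calls on positive sets, each with at most $b$ phases. So some phase is bad for $e$ with probability at most $b^2\exp(-\Lambda)$.

Say that a call is *complete* if it returns fewer stubs than its budget. Suppose no phase is bad for $e$. We claim that every complete call with $e\subseteq I$ returns $e$, by induction on the order in which calls finish.

Such a call returns in line 9, so its last phase ends with $|F|<M$ and $c\ge\Lambda$. Every child call in that phase was complete, since otherwise $|F|$ would have reached $M$. Either $e$ was in $F$ when the phase started, or some draw contained $e$. In the second case that child returned $e$ by induction. This proves the claim.

Finally, take a union bound over a fixed set of $b$ targets, or over all targets if there are fewer than $b$. In the first case the top call cannot be complete, so $u=b$. In the second case, if it is complete then it returns all targets. ∎

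### A.3 Proof of Lemma 3

Almost surely the labels are distinct and lie in $(0,1)$. For an $F$-free set $S$ and $v\in V\setminus S$, grow $S$ by adding the elements of $V\setminus(S+v)$ in label order. Stop at the first element that would create a member of $F$, and reject it. Let $J(S,v)$ be the resulting set. Let $T(S,v)$ be the label of the rejected element, or $1$ if there is none. Then $A_{f,v}=J(f-v,v)$.

For $f\in F$ and $v\in f\setminus e$, define
$$Y_{f,v}=T(e,v)^\Delta\cdot\mathbf 1\big[x_v<T(e,v)\text{ and }f-v\subseteq J(e,v)\big].$$

**Step 1: $\sum_{f,v}Y_{f,v}\ge\tau^\Delta$.** The time $\tau$ exists because $V$ contains a member of $F$. Let $v$ be the element with label $\tau$, and let $f\in F$ be contained in $e\cup V_\tau$. Then $v\in f\setminus e$, and $(e\cup V_\tau)-v$ is $F$-free. The growth from $e$ that skips $v$ therefore accepts every element with label below $\tau$. Hence $T(e,v)>\tau=x_v$ and $f-v\subseteq J(e,v)$. So $Y_{f,v}\ge\tau^\Delta$ for this pair.

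**Step 2: $\mathbb E[Y_{f,v}]\le\Pr[e\subseteq A_{f,v}]$.** If $V-v$ is $F$-free, then $A_{f,v}=V-v\supseteq e$ and the inequality is immediate. Otherwise both growth processes end with a rejection.

Let $\mathcal P$ be the set of pairs $(J,y)$ such that $e\cup(f-v)\subseteq J\subseteq V-v$, the element $y$ lies in $V\setminus(J+v)$, the set $J$ is $F$-free, and $J+y$ is not. For such a pair, put
$$h_{J,y}(t)=w_y\,t^{w_y-1}\prod_{z\in V\setminus(J+y+v)}\big(1-t^{w_z}\big).$$
Growth from a seed $S\subseteq J$ ends at $J$ and rejects $y$ exactly when the labels in $J\setminus S$ are below $x_y$ and the labels outside $J+y+v$ are above it. This event has density $t^{w(J)-w(S)}h_{J,y}(t)$ at $x_y=t$. It does not involve $x_v$, so also requiring $x_v<t$ multiplies the density by $t^{w_v}$. Taking $S=e$ and $S=f-v$ gives
$$\mathbb E[Y_{f,v}]=\sum_{(J,y)\in\mathcal P}\int_0^1t^{\,w(J)+w_v+\Delta-w(e)}\,h_{J,y}(t)\,dt,$$
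$$\Pr[e\subseteq A_{f,v}]=\sum_{(J,y)\in\mathcal P}\int_0^1t^{\,w(J)+w_v-w(f)}\,h_{J,y}(t)\,dt.$$
Since $\Delta-w(e)\ge-w(f)$ and $t\le1$, each integrand in the first sum is at most its counterpart in the second.

Steps 1 and 2 prove the first claim. For unit weights,
$$\mathbb E[\tau^\Delta]\ge p^\Delta\Pr[\tau>p]=p^\Delta\Pr\big[f\setminus e\not\subseteq V_p\text{ for all }f\in F\big].$$
These events are decreasing in $V_p$, so Harris's inequality gives the second claim. ∎

### A.4 Proof of Lemma 4

The seed lies inside $e$, and
$$|e\setminus(f-v)|=|e|-|f|+1\le\Delta+1.$$

Step 1 of the sampler has a unique run in which every examined element is kept if it is in $e$ and discarded otherwise. Each discard ends the life of at least $D$ members, so this run has at most $s/D=L$ discards. If it keeps $i$ elements, it has probability at least $p^i(1-p)^L$. Condition on this run.

Let $e'$ be the set of light elements of $e$, so that $i+|e'|\le\Delta+1$. At the end of step 1, at most $D|e'|\le D\ell=L$ live members meet $e'$. Since $e$ is $F$-free, every live member has an element outside $e$. That element has been neither kept nor discarded, so it is light. Mark one such element for each live member that meets $e'$.

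With probability at least $p^{|e'|}(1-p)^L$, step 2 keeps all of $e'$ and discards all marked elements. The kept set then contains $e$. Any member of $F$ inside it is disjoint from $e'$ and has a light element. Step 3 therefore destroys all these members and removes no element of $e$.

Since $pL=\ell/2$ and $p\le1/2$, the total probability is at least
$$p^{\Delta+1}(1-p)^{2L}\ge p^{\Delta+1}4^{-\ell}.\qquad∎$$

### A.5 Proof of Lemma 5

Both samplers return $F$-free sets. Fix a candidate $e$ and write $R=R(F)$.

**Case 1: $s\le\ell$.** Apply Lemma 3 with $p=1-s/(2\ell)$. Then $p^\Delta\ge p^\ell\ge2^{-s}$, and each factor of the product is at least $1-p$. Sampler A succeeds with probability at least
$$\frac1{sR}\Big(\frac s{4\ell}\Big)^s\ge\frac1{sR\,\beta(s)}.$$

**Case 2: $s>\ell$.** Use the parameters in (3), and let $a$ be the number of $f\in F$ with $|f\setminus e|=1$.

If $a\le L$, then by Lemma 3, Sampler A succeeds with probability at least
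$$\frac{p^\Delta(1-p)^L(1-p^2)^s}{sR}\ge\frac{p^\Delta\,4^{-\ell/2-\ell/4}}{sR}\ge\frac{p^\Delta4^{-\ell}}{sR}.$$
If $a>L$, then by Lemma 4 and $pL\ge1$, Sampler B succeeds with probability at least
$$\frac L{sR}\,p^{\Delta+1}4^{-\ell}\ge\frac{p^\Delta4^{-\ell}}{sR}.$$
In either case, Cover succeeds with probability at least
$$\frac{2^{-1-\Delta}\,4^{-\ell}\,(\ell/s)^{\Delta/2}}{sR}\ge\frac1{sR\,\beta(s)}.\qquad∎$$

### A.6 Proof of Main Theorems

**Proof of Theorem 6.** For a cap $K$, let the targets be the minterms of size at most $\min(K,k+\Delta)$. Let $F$ be a family of stubs and $e\notin F$ a target. A stub of size $K+1$ is larger than $e$. Any smaller stub is a different minterm and has size at least $k\ge|e|-\Delta$. So $e$ is a candidate for $F$, and Lemma 5 gives (2).

For each $K=1,2,4,\dots$, run Search$([n],b)$ with $b=1,2,4,\dots$ and $\Lambda=\ln(4Kb^4/\delta)$, until a run returns fewer than $b$ stubs. This happens for some $b\le2m$. The returned stubs of size at most $K$ are minterms. Let $\hat k$ be their smallest size, or $\infty$ if there are none. If $\hat k+\Delta\le K$, output those of size at most $\hat k+\Delta$ and stop.

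By Lemma 2, the run with parameters $(K,b)$ fails with probability at most $\delta/(4Kb)$. These bounds sum to at most $\delta$. Suppose no run fails. Then $\hat k=\infty$ for $K<k$, and $\hat k=k$ for $K\ge k$. The algorithm stops at the first $K\ge k+\Delta$, and its output is correct.

Every run then has $K<2(k+\Delta)$, $R\le K+1$ and $\Phi(u)\le b\,\beta(m)$. Summing the bound of Lemma 2 over the geometric sequences of $K$ and $b$ gives the stated number of queries. Both samplers run in time polynomial in $n$ and $m$. ∎

**Proof of Theorem 7.** We build a function $g_0$ with at most $m$ minterms and a family of $N$ hidden sets. Both constructions use a core $C$ of $k-2$ variables, together with groups that are disjoint from $C$ and from each other. They need at most $k+2m+\ell$ variables. The remaining variables are irrelevant, and we ignore them in queries.

*Case $m\ge\ell$.* Let $q\ge2$ be the largest integer with $\ell\binom q2\le m$. Then $q^2\ge\binom{q+1}2>m/\ell$. Take $\ell$ groups of size $q$. A minterm of $g_0$ is $C$ together with two elements of one group. A hidden set is $C$ together with one element of every group. Here
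$$N=q^\ell\ge\max\big(2^\ell,B(m)\big).$$

*Case $m<\ell$.* Let $t=1+\lfloor(\ell-1)/(m-1)\rfloor$, so that $\max(2,\ell/m)\le t\le\ell$. Take one group of size $2$ and $m-1$ groups of size $t$. A minterm of $g_0$ is $C$ together with one whole group. A hidden set is $C$ together with all but one element of every group, so it has size $k-1+(m-1)(t-1)$. Here
$$N=2t^{m-1}\ge\max\big(2^m,B(m)/\ell\big).$$

In both cases, all these sets have sizes in $[k,k+\Delta]$, and $g_0$ has a minterm of size $k$. A hidden set $e$ contains no minterm of $g_0$. It also lies inside none, because it meets at least two groups. Adding $e$ as a minterm gives a function $g_e$ in the class. Every proper superset of $e$ is already positive for $g_0$, so $g_e$ and $g_0$ differ only at $e$.

Let $G$ be the event that the algorithm, run on $g_0$, is correct within $Q$ queries. If $G$ occurs and $e$ is not queried, then the same random choices give a wrong answer on $g_e$. Hence
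$$\Pr[G\text{ and }e\text{ is queried}]\ge\tfrac23-\tfrac13.$$
Summing over the hidden sets gives $Q\ge N/3$. ∎

**Proof of Theorem 9.** Set $K=n$, so that every stub is a minterm, and set $\Delta=0$. Let the targets be the minterms of minimum weight. For Cover, use Sampler A with the weights $w$. Its order can be generated from last to first by repeatedly drawing a remaining element with probability proportional to its weight.

By Lemma 3, a target $e\subseteq I$ outside $F$ is covered with probability at least $1/(|F|R(F))$. So (2) holds. Run Search$([n],b)$ for $b=1,2,4,\dots$ with $\Lambda=\ln(2b^4/\delta)$, until fewer than $b$ stubs are returned, and output the lightest ones. By Lemma 2, the total failure probability is at most $\sum_b\delta/(2b)\le\delta$. The query bound follows from $R\le r$, $b\le2m$ and $\Phi(u)\le64u$. ∎
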